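# Polynomial Time versus Optimal Rule Ensembles: A Sharp Size Exponent for Trimmed Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive rule ensembles are usually fitted greedily, because the best ensemble of $k$ rules is expensive to find. We ask how much of the resulting loss is unavoidable in polynomial time. With a fixed number $d\ge2$ of real features, boosting can need $\Omega(k^d)$ rules to match the best $k$. Let $\theta=d-\lfloor d/2\rfloor\lceil d/2\rceil/d$, which is $3d/4$ for even $d$. We give a polynomial-time algorithm that uses $k^{\theta}\,\mathrm{poly}(\log n/\varepsilon)$ rules. After discarding an $\varepsilon$ fraction of the $n$ points, its squared loss is within a factor $1+\varepsilon$ of that of the best $k$ rules, even if these may discard a $\mathrm{poly}(\varepsilon/\log n)$ fraction. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm gives this guarantee with a smaller exponent. Under the same assumption and without trimming, no polynomial-time algorithm limited to $k$ rules guarantees a $k^{1-\theta+\delta}$ fraction of the optimal risk reduction, for any $\delta>0$. Finally, planar data that $k$ rules interpolate can be interpolated in polynomial time by $O(k^{3/2}\log n)$ rules, and under the same assumption the exponent $3/2$ is optimal.

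**Keywords:** Rule learning · Additive model · Gradient boosting · Approximation gap · Hardness of approximation

## 1 Introduction

An additive rule ensemble predicts by summing the weights of the if-then rules that an input satisfies [10]. Such a model is readable only while it is short, so its size matters as much as its risk. Gradient boosting [9] and its refinements [5,29] choose rules one at a time. Yang, Le Bodic and Boley [28] showed that $k$ boosted rules can trail the best $k$ rules by almost half of the initial risk, and they computed better ensembles by mixed integer programming. They left open how large the gap can be and how to make the optimization scale. Behind both questions lies a third: how close to the optimal ensemble can *any* efficient algorithm come?

Earlier work does not settle this. Guarantees for greedy selection depend on eigenvalues or weight norms [6,27], which are uncontrolled for overlapping rules. Hardness results for sparse regression [8,18] and for decoding [3,11] choose the design matrix freely, whereas a rule learner may use every axis-parallel box. Exact minimization of ensemble size is NP-hard [15,21]. When the data fill a complete planar grid, however, Karloff et al. [15] approximate the smallest interpolating ensemble within a factor of $2.56$. For scattered data with $d$ features, the best general guarantee we know is folklore. Since $k$ rules cut the space into $O(k^d)$ cells, an optimal tree with that many leaves matches their risk, and dynamic programming in the style of [7] finds one.

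In this work, we show that for fixed $d\ge 2$ the question is governed by the exponent

$$\theta=d-\frac{\lfloor d/2\rfloor\lceil d/2\rceil}{d},$$

whose first values are $3/2,\ 7/3,\ 3,\ 19/5$. Table 1 lists the results. The upper and lower exponents agree in every dimension for trimmed squared loss, where the benchmark may discard a vanishing fraction of the points. They also agree for exact interpolation in the plane. For the untrimmed risk studied in [28], they show that a loss of $k^{\Omega(d)}$ is not peculiar to boosting. All hardness results assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, where $\mathrm{QP}=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

**Table 1.** Worst-case performance relative to the best $k$ rules. The first row omits factors $\mathrm{poly}(\log n/\varepsilon)$, and $\delta>0$ is arbitrary.

| Quantity | Boosting | Achievable in polynomial time | Not achievable unless $\mathrm{NP}\subseteq\mathrm{QP}$ |
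|---|---|---|---|
| Rules to match the trimmed risk | $\Omega(k^d)$ | $k^\theta$ (Thm. 1) | $k^{\theta-\delta}$ (Thm. 3) |
| Rules to interpolate, $d=2$ | $\Omega(k^2)$ | $O(k^{3/2}\log n)$ (Thm. 2) | $k^{3/2-\delta}$ (Thm. 4) |
| Rules to interpolate, $d\ge3$ | $\Omega(k^d)$ | $O(k^d)$ | $k^{\theta-\delta}$ (Thm. 4) |
| Fraction of the risk reduction with $k$ rules | $\Theta(k^{1-d})$ | $\Omega(k^{1-d})$ | $k^{1-\theta+\delta}$ (Thm. 4) |

Both sides rest on one observation. With $k^\theta$ rules, an ensemble can be rewritten so that each point meets only two unknown weights, and fitting becomes a graph problem. With polynomially fewer rules, suitable data force the learner to solve equations in three unknowns, for which robust and sparse solutions are hard to find.

Section 2 fixes notation and records the behavior of boosting. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 lists what remains open.

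## 2 Background

A dataset consists of $n\ge2$ rational pairs $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, with repetitions allowed. A **box** is a product of intervals. A **rule** is a multiple of the indicator of a box, and an **ensemble** is a sum of rules. Each leaf of a decision tree is a rule, so our lower bounds also apply to the total number of leaves of an additive tree ensemble. The dimension $d\ge2$ is fixed, and implied constants may depend on it. Algorithms are deterministic and logarithms are binary.

### 2.1 Measures of Risk

The **risk** of $f$ is $R(f)=\frac1n\sum_i(y_i-f(\mathbf x_i))^2$. Its **risk reduction** is $G(f)=R(0)-R(f)$, and $G_k^*$ is the largest reduction attainable with $k$ rules. We say that $f$ **interpolates** the data if $R(f)=0$.

The **trimmed risk** $R_\eta(f)$ omits the $\lfloor\eta n\rfloor$ largest terms from the sum, as in least trimmed squares [25]. Its minimum over ensembles of $k$ rules is $R^*_{k,\eta}$.

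### 2.2 Boosting

Boosting starts from $f_0=0$ and adds one box per round. It either takes the box whose indicator has the largest normalized correlation with the residual, or the box that gives the least risk after refitting. In the first case, weights may be updated stepwise or correctively. The following elementary bounds serve only as a baseline.

**Proposition 1.** *Boosting always satisfies $G(f_k)\ge kG_k^*/(4(2k+1)^d)$. For every $m\ge2$, there is a dataset that $k=d(m-1)+2$ rules interpolate, on which $G(f_t)\le tm^{-d}G_k^*$ and $R_\varepsilon(f_t)>0$ for all $t\le m^d$ and $\varepsilon<1/2$.*

*Proof.* We use the empirical norm. An optimal ensemble $f^*$ satisfies $\langle y,f^*\rangle=\|f^*\|^2=G_k^*$, and it is constant on each of $(2k+1)^d$ boxes that partition the space. The reductions that these boxes offer after round $t$ therefore sum to at least $(\sqrt{G_k^*}-\|f_t\|)_+^2$. Under either update, $\|f_t\|^2\le tG(f_t)$. So either $G(f_k)\ge G_k^*/(4k)$, or every round gains at least $G_k^*/(4(2k+1)^d)$. Both cases give the first claim.

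For the second claim, consider $\{0,\dots,2m-2\}^d$. Include each point with only even coordinates once, with target $1$. Include each point with exactly one odd coordinate $2(m^d+1)^2$ times, with target $0$. If this gives $N$ points, add $N$ copies of $(-1,\dots,-1)$ with target $1/N$. One rule for the grid, one for each odd coordinate value, and one for the last point interpolate the data.

As long as only single even points have been fitted, a box containing a repeated point reduces the sum of squares by at most $1/2$. Every other box contains at most one point, and an unfitted even point offers a reduction of $1$. Thus the first $m^d$ rounds fit one even point each. □

## 3 Upper Bound on the Number of Rules

In this section, we split an optimal ensemble into pieces that can be fitted as graph problems. Put

$$s=\lfloor d/2\rfloor,\qquad S=\{1,\dots,s\},\qquad S'=\{s+1,\dots,d\},\qquad p=k^{(d-s)/d},\qquad p'=k^{s/d}.$$

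Then $pp'=k$ and $p^s=(p')^{d-s}=k^{d-\theta}$. A **tree partition** is obtained by recursive axis-parallel cuts. The **thresholds** of an ensemble are the endpoints of the sides of its boxes. Without changing any prediction on the data, we may take them to be finite, distinct, and different from all data values.

**Lemma 1.** *For every ensemble $f^*$ of $k$ rules, there is a tree partition into $O(k^\theta/p^s)$ cells such that, in each cell:*

1. *every rule of $f^*$ depends only on $\mathbf x_S$ or only on $\mathbf x_{S'}$;*
2. *the interior of side $i$ contains at most $p$ thresholds if $i\in S$, and at most $p'$ if $i\in S'$.*

*Proof.* We cut one coordinate after another, as in orthogonal binary space partitions [22]. First cut each coordinate in $S$ at every $\lceil p\rceil$-th threshold. This gives $O((p')^s)$ columns.

In a column, call a rule active if one of its $S$-thresholds lies inside the corresponding side. At most $sp$ rules are active. Cut the column in each coordinate of $S'$ at the thresholds of the active rules and at every $\lceil p'\rceil$-th threshold. This gives $O(p^{d-s})$ cells per column.

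In each cell, active rules do not depend on $\mathbf x_{S'}$, and the others do not depend on $\mathbf x_S$. Finally, $(p')^sp^{d-s}p^s=k^{s+(d-s)^2/d}=k^\theta$. □

### 3.1 Fitting Potentials on Graphs

Consider a directed multigraph with $O(n)$ edges carrying labels $y_e$. A **potential** $z$ assigns a number to each vertex. For $e=(u,v)$, write $\nabla z_e=z_u-z_v$ and $r_e(z)=y_e-\nabla z_e$.

We use the following theorem of Räcke [23]; see also [2]. For a connected graph, one can compute in polynomial time a distribution over polynomially many trees on its vertices, with each tree edge mapped to a path of the graph. Route every edge of the graph along the image of the tree path between its ends. Then each edge is traversed $O(\log n)$ times in expectation.

**Lemma 2.** *There is $\lambda=O(\log n)$ such that one can compute in polynomial time a list of potentials with the following property. For every potential $z^*$, edge set $O$ and $B\ge0$, some $z$ in the list satisfies*

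$$\#\{e:|r_e(z)|>B\}\le\lambda\Big(|O|+\frac1B\sum_{e\notin O}|r_e(z^*)|\Big),\qquad\text{where }0/0=0.$$

*Proof.* We may assume that the graph is connected: join its components by edges with label $0$, and shift $z^*$ on each component so that these edges have residual $0$.

For each tree, define $z$ by summing signed labels along the images of the tree paths to a root. Then $r_e(z)$ is the signed sum of the labels on the closed walk formed by $e$ and its route. Differences of $z^*$ cancel on a closed walk, so $r_e(z)$ is also the signed sum of the residuals of $z^*$ on it.

Give an edge $e'$ weight $1$ if $e'\in O$, and weight $|r_{e'}(z^*)|/B$ otherwise. If $|r_e(z)|>B$, the walk of $e$ has weight at least $1$. Summing over $e$ and taking expectations proves the claim. □

**Lemma 3.** *Let $0<\varepsilon<1$. There are $\eta_0=\Theta((\varepsilon/\log n)^{12})$ and a polynomial-time algorithm that, on a graph with $N\le n$ edges, returns a potential $z$ and a set $F$ of at most $3\varepsilon N$ edges such that*

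$$\sum_{e\notin F}r_e(z)^2\le(1+\varepsilon)\sum_{e\notin O}r_e(z^*)^2$$

*for every potential $z^*$ and every set $O$ of at most $\eta_0N$ edges.*

*Proof.* The algorithm has three steps.

1. From the list of Lemma 2, take the potential whose largest absolute residual is least after discarding $\lfloor2\varepsilon N\rfloor$ edges. Discard those edges.
2. Discard at most $\varepsilon N$ more edges, so that every component has conductance at least $\phi=\Theta(\varepsilon/\log^2n)$. This is the standard expander decomposition by repeated approximate sparsest cuts [14,17].
3. Return the least-squares potential of the remaining graph.

Assume $\phi\le1\le\lambda=\Theta(\log n)$. Set $\zeta=\phi\varepsilon^3/(13\lambda^2)$ and $\eta_0=\zeta^3$. Write $\sum_{e\notin O}r_e(z^*)^2=\sigma^2N$ and $B=\lambda\sigma/\varepsilon$.

Since $\sum_{e\notin O}|r_e(z^*)|\le\sigma N$ and $\lambda\eta_0\le\varepsilon$, Lemma 2 shows that Step 1 leaves only residuals of size at most $B$. Subtracting its potential from the problem, we may assume $|y_e|\le B$ on all remaining edges. If $\sigma=0$, we are done.

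Otherwise, shift $z^*$ to have degree-weighted median $0$ on each remaining component. Let $\tilde z$ be its truncation to $[-\tau,\tau]$, where $\tau=B/\zeta$. Integrating the conductance bound over the level sets of $\tilde z$ gives

$$\sum_v\deg(v)|\tilde z_v|\le\frac1\phi\sum_e|\nabla\tilde z_e|\le\frac{(B+\sigma+2\tau\eta_0)N}{\phi}\le\frac{4\zeta\tau N}{\phi}.$$

Hence at most $4\zeta N/\phi$ edges meet a truncated vertex. On such an edge outside $O$, the residual $r_e(\tilde z)$ lies between $y_e$ and $r_e(z^*)$, so its square exceeds $r_e(z^*)^2$ by at most $B^2$. On an edge of $O$, we have $r_e(\tilde z)^2\le9\tau^2$. The sum of squares of $\tilde z$ is therefore at most

$$\sigma^2N+\frac{4\zeta B^2N}{\phi}+9\tau^2\eta_0N\le\sigma^2N+\frac{13\zeta B^2N}{\phi}=(1+\varepsilon)\sigma^2N.$$

The least-squares potential does at least as well. □

### 3.2 The Algorithm

The partition of Lemma 1 depends on the unknown optimum. Algorithm 1 therefore prepares a fit for every box and then searches over tree partitions. Only the $n^{O(d)}$ boxes whose faces lie midway between consecutive data values, or at infinity, need to be considered.

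---

**Algorithm 1** Fitting with two weights per point

**Input:** dataset, number of rules $k\le n$, accuracy $\varepsilon$.

1. For every box $Q$, with $N$ data points:
   - Divide each side $i\in S$ at quantiles into $O(p/\eta_0)$ intervals, each of which is a single value or contains at most $\eta_0N/(2dp)$ of the points. Treat $S'$ likewise, with $p'$ in place of $p$.
   - Form a bipartite graph. Its vertices are the products of intervals over $S$ and the products over $S'$. Each point joins its two products and is labeled by its target.
   - Apply Lemma 3. The resulting differences of potentials form an ensemble supported in $Q$, with one rule per vertex.
2. Consider tree partitions with at most the number of cells in Lemma 1. Each cell either uses its fit and discarded set from Step 1, or predicts $0$ and discards all its points.
3. Among the choices that discard at most $4\varepsilon n$ points, output one with the least sum of squares on the retained points.

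---

Step 3 is a dynamic program whose states are a box, a number of cells and a number of discarded points. The running time is thus polynomial.

**Theorem 1.** *For fixed $d\ge2$, there are $c>0$ and a polynomial-time algorithm that, given a dataset, $k$ and $\varepsilon\in(0,1)$, returns an ensemble $f$ of $O\big(k^\theta(\log n/\varepsilon)^{12\lceil d/2\rceil}\big)$ rules with*

$$R_\varepsilon(f)\le(1+\varepsilon)R^*_{k,\eta},\qquad\eta=c(\varepsilon/\log n)^{13}.$$

*Proof.* We may assume $k\le n$. Each fit in Algorithm 1 has $O(p^s\eta_0^{-\lceil d/2\rceil})$ rules, so Lemma 1 gives the size bound.

Let $f^*$ attain $R^*_{k,\eta}$ for some $\eta\le\varepsilon\eta_0/2$, and call its discarded points outliers. Take the partition of Lemma 1 for $f^*$. The cells in which more than an $\eta_0/2$ fraction of the points are outliers hold at most $\varepsilon n$ points together. Discard these cells.

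Consider any other cell, with $N$ points. Call an interval of Step 1 mixed if a threshold of $f^*$ separates two of its points. By Lemma 1, mixed intervals contain at most $\eta_0N/2$ points in total. On all other points, $f^*$ is a function of the $S$-vertex plus a function of the $S'$-vertex, so it equals $\nabla z^*$ for some potential $z^*$.

Apply Lemma 3, with $O$ consisting of the outliers and the points of mixed intervals. Summing over cells, we obtain a choice in Step 3 that discards at most $4\varepsilon n$ points and has sum of squares at most $(1+\varepsilon)nR^*_{k,\eta}$. Running the algorithm with $\varepsilon/4$ completes the proof. □

Note that $R^*_{k,\eta}\le R^*_{k,0}$. In particular, if all targets lie in $[-1,1]$, then clipping the predictions of $f$ to this interval gives *untrimmed* risk at most $R^*_{k,0}+5\varepsilon$. In the plane, noiseless data need neither trimming nor clipping.

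**Theorem 2.** *For $d=2$, a polynomial-time algorithm interpolates with $O(k^{3/2}\log n)$ rules every dataset that $k$ rules interpolate.*

*Proof.* For each box, form a graph whose vertices are the $x_1$-values and the $x_2$-values of its points. Each point gives a hard edge labeled by its target. Consecutive values of the same coordinate are joined by a soft edge labeled $0$. Exact fits $a(x_1)+b(x_2)$ with $J$ jumps correspond to potentials with zero residual on all hard edges and on all but $J$ soft edges.

If the hard edges are consistent, they determine the potential up to a constant on each of their components. Contract these components and adjust the labels of the soft edges. Whenever a fit with $J$ jumps exists, Lemma 2 with $B=0$ yields one with at most $\lambda J$ jumps, and hence with at most $\lambda J+2$ rules.

Use dynamic programming to find the tree partition whose fits have the fewest rules in total. Lemma 1 supplies a partition with $O(k)$ cells and $J\le2\sqrt k$ in each. □

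## 4 Lower Bound on the Number of Rules

In this section, a **system** $\mathcal E$ is a list of equations $e(z)=b_e$, where $e(z)$ is a sum of at most three unknowns, with repetitions allowed. Longer integer equations reduce to this form by means of auxiliary unknowns. The equations $z_u+z_v+z_{u'}=0$ and $z_{u'}+z_{u''}=0$ form a sum, and repeated doubling forms integer multiples. We first encode systems as datasets and then apply the encoding to two families of hard systems.

### 4.1 Encoding Equations as Data

A **signed allocation** of $M$ balls to a set $H$ of bins assigns rational weights, summing to $1$, to the maps from balls to bins. The **view** of a set of bins lists the contents of each bin in the set. The weight of a view is the total weight of the maps that produce it. The allocation has **load** at most $r$ on the set if every view with more than $r$ balls has weight $0$. Negative weights allow the load to stay bounded as $M$ grows.

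**Lemma 4.** *For all $r$ and $M$, some signed allocation of $M$ balls to $2r+1$ bins has load at most $r$ on every set of at most $r$ bins.*

*Proof.* Say that a function of a set partition $\pi$ has degree at most $r$ if it is a linear combination of indicators $\mathbb 1[B_1,\dots,B_j\in\pi]$ with $j\le r$. We claim that such a function $P$ vanishes identically if it vanishes on all partitions with at most $2r+1$ blocks.

This is clear for $r=0$. For $r\ge1$, fix disjoint nonempty sets $A,B$ of balls, and consider

$$\pi'\mapsto P(\pi'\cup\{A,B\})-P(\pi'\cup\{A\cup B\})$$

on partitions of the other balls. Indicators that mention none of $A$, $B$ and $A\cup B$ cancel, so this function has degree at most $r-1$. It vanishes when $|\pi'|\le2r-1$, and hence everywhere by induction. Thus merging two blocks never changes $P$. Merging all blocks proves the claim.

By linear duality, on functions of degree at most $r$, evaluation at the partition into singletons is a rational combination of evaluations at partitions with at most $2r+1$ blocks. The coefficients sum to $1$. Use them as weights, and place the blocks of each partition in distinct bins uniformly at random.

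Consider a view of $t\le r$ bins whose nonempty contents are $B_1,\dots,B_j$. It arises from $\pi$ with probability

$$\mathbb 1[B_1,\dots,B_j\in\pi]\,\frac{(2r+1-|\pi|)_{t-j}}{(2r+1)_t},$$

where $(x)_i$ is the falling factorial. Since $|\pi|$ has degree one, this expression has degree at most $r$. The weight of the view is therefore its value at the partition into singletons. That value is $0$ unless all $B_i$ are singletons. □

The hypothesis of the next lemma is the $Q^2$ condition of secure multiparty computation. The three-way induction is borrowed from Hirt and Maurer [13].

**Lemma 5.** *Let $\mathcal S$ be a family of subsets of a finite set $H$ such that no one or two members cover $H$. There is $r$ such that, for every $M$, some signed allocation of $M$ balls to $H$ has load at most $r$ on all members of $\mathcal S$.*

*Proof.* If $|\mathcal S|\le2$, put all balls in an uncovered bin. Otherwise choose distinct members $S_1,S_2,S_3$. By induction, some $r$ serves each family $\mathcal S\setminus\{S_i\}$.

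Take the product of the three corresponding allocations, with $4r+1$ balls each. Every member of $\mathcal S$ belongs to at least two of the families, so its load is at most $r'=6r+1$. There are $2r'+1$ balls in total. Regard them as intermediate bins, and allocate $M$ new balls to them by Lemma 4.

Each view of a member of $\mathcal S$ with nonzero weight contains at most $r'$ intermediate bins, and the second allocation has load at most $r'$ on those. So the composed allocation has load at most $r'$. □

We now choose the bins. Fix an integer $L$, write $|\cdot|$ for the sum of the entries of a vector, and put

$$H=\{\beta\in\mathbb Z_{\ge0}^d:|\beta|=L\},\qquad H_\alpha=\{\beta\in H:\beta\le\alpha\},\qquad\Lambda=\theta L-d.$$

**Lemma 6.** *If $\alpha,\alpha'\in\{0,\dots,L\}^d$ and $H_\alpha\cup H_{\alpha'}=H$, then $\max(|\alpha|,|\alpha'|)\ge\Lambda$.*

*Proof.* Let $t$ and $t'$ count the entries of $\alpha$ and $\alpha'$ that are less than $L$. We may assume $t,t'\ge1$. The bins supported on one coordinate are covered, so these entries occupy disjoint positions and $t+t'\le d$.

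Let $\alpha_i=L-a$ and $\alpha'_j=L-a'$ be the smallest entries, so that $i\ne j$. The bin with $\beta_i=L-a+1$ and $\beta_j=a-1$ is not in $H_\alpha$. It therefore lies in $H_{\alpha'}$, which gives $a+a'\le L+1$. Consequently,

$$dL-\max(|\alpha|,|\alpha'|)\le\min(ta,t'a')\le\frac{tt'(a+a')}{t+t'}\le(d-\theta)(L+1).\qquad\square$$

The next lemma builds $m^{dL}$ interleaved copies of a system. A solution can be expressed in all copies with about $m^L$ rules per equation. Conversely, any ensemble with far fewer than $m^\Lambda$ rules behaves like an assignment in most copies.

**Lemma 7.** *There are a finite set $\Omega$, integers $j_\omega$ and rationals $w_\omega$, depending only on $d$ and $L$, with $\sum_\omega w_\omega j_\omega=1$ and the following property. Given a system $\mathcal E$, an order of its unknowns and an integer $m$, one can compute in time $\mathrm{poly}(|\mathcal E|,m)$ points $\mathbf x(\rho,e,\omega)\in\mathbb Z^d$, for all copies $\rho\in[m]^{d\times L}$, $e\in\mathcal E$ and $\omega\in\Omega$, such that:*

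*(a) If the nonzero entries of $z$ occur in at most $a$ equations, then some ensemble of $O(am^L)$ rules takes the value $j_\omega e(z)$ at every point $\mathbf x(\rho,e,\omega)$.*

*(b) For every ensemble $f$ of $K$ rules, all but an $O(Km^{-\Lambda})$ fraction of the copies $\rho$ admit a vector $z$ with*

$$e(z)=\sum_{\omega}w_\omega f(\mathbf x(\rho,e,\omega))\qquad\text{for all }e\in\mathcal E.\tag{1}$$

*The entries of $z$ change value only $O(K)$ times along the given order.*

*The implied constants depend only on $d$ and $L$.*

*Proof. Construction.* By Lemma 6, Lemma 5 applies to $\{H_\alpha:|\alpha|<\Lambda\}$. Let $r\ge1$ be its load bound. Take an allocation of $3r$ balls and average it over all permutations of the balls. This preserves the load bound.

A *coloring* marks each ball with $0$ or with an unknown, using only unknowns from a single equation. Given a map $\pi$ from balls to bins, let $c_\beta$ be the formal sum of the marks in bin $\beta$.

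For each $\beta$, choose a nonempty set $T_\beta\subseteq\{i:\beta_i>0\}$ with weight $(-1)^{|T_\beta|-1}$. These weights sum to $1$. The *share* of coordinate $i$ in bin $\beta$ is $c_\beta$ if $i\in T_\beta$, and $0$ otherwise. The weight of the pair $(\pi,T)$ is the product of the weights of $\pi$ and of all $T_\beta$.

For $l\in[L]$, the *symbol* $s_{il}$ is the tuple indexed by $H$ that holds the share of coordinate $i$ at each bin with $\beta_i=l$, and $0$ elsewhere. Let $\Sigma$ consist of all $H$-indexed tuples of formal sums with at most $3r$ terms in total, all from one equation. Then $|\Sigma|=O(|\mathcal E|)$. Order $\Sigma$ so that the symbols involving exactly one unknown come first, grouped by that unknown in the given order. In copy $\rho$, coordinate $i$ of the resulting point is the lexicographic rank of

$$(\rho_{i1},s_{i1},\rho_{i2},s_{i2},\dots,\rho_{iL},s_{iL})\in([m]\times\Sigma)^L.\tag{2}$$

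Let $\Omega$ be the set of triples $\omega=(j,\pi,T)$ with $0\le j\le r$, and put $j_\omega=j$. The point $\mathbf x(\rho,e,\omega)$ uses a fixed coloring that gives $j$ balls to each term of $e$. Choose rationals $\gamma_j$ such that $\sum_{j=0}^r\gamma_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $r$. Let $w_\omega$ be $\gamma_j$ times the weight of $(\pi,T)$. Then $\sum_\omega w_\omega j_\omega=\sum_j\gamma_jj=1$.

*Proof of (a).* Fix $\beta$. Prescribing the first $\beta_i$ pairs of (2) for every $i$ defines a box. This box determines all shares in $\beta$, and hence $c_\beta$. Include each such box that contains a point with $c_\beta(z)\ne0$, with weight $c_\beta(z)$. There are $m^{|\beta|}=m^L$ choices of the digits of $\rho$, and at most $a|\Omega|$ choices of the symbols. Summing over $\beta$, the value at $\mathbf x(\rho,e,\omega)$ is $\sum_\beta c_\beta(z)=j_\omega e(z)$.

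*Proof of (b).* We may take the sides of all rules to be closed intervals whose endpoints are strings of the form (2). Fix a rule and a copy. Let $\alpha_i$ be the largest $l$ such that $\rho_{i1},\dots,\rho_{il}$ agree with the corresponding digits of one of the two endpoints of side $i$. Within this copy, the rule depends only on the symbols $s_{il}$ with $l\le\alpha_i$, because the next digit decides both comparisons.

For a random copy, the $\alpha_i$ are independent and $\Pr[\alpha_i\ge l]\le2m^{-l}$. Hence $\Pr[|\alpha|\ge\Lambda]\le(2L+2)^dm^{-\Lambda}$. It thus suffices to treat a copy in which every rule has $|\alpha|<\Lambda$.

For a coloring with $N_u$ balls marked $u$, let $F(\mathbf N)$ be the weighted sum of $f$ over all $(\pi,T)$. By symmetry, it depends only on the counts $\mathbf N$. We claim that, for the unknowns of any one equation, $F$ is a polynomial of degree at most $r$.

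Consider one rule. If $\beta\notin H_\alpha$, there is a coordinate $i$ with $\beta_i>\alpha_i$, and the rule ignores its share in $\beta$. The contributions of $T_\beta$ and $T_\beta\cup\{i\}$ then cancel for every nonempty $T_\beta\not\ni i$. Only $T_\beta=\{i\}$ survives, and for it all other shares are $0$.

After summing over $T$, the contribution of the rule therefore depends only on $(c_\beta)_{\beta\in H_\alpha}$. By the load bound, summing over $\pi$ leaves a linear combination of functions of the marks of at most $r$ balls. Averaging such a function over permutations of the balls gives a polynomial of degree at most $r$ in the counts, as in the symmetrization of Minsky and Papert [20]. This proves the claim.

Define $z_u=\sum_j\gamma_jF(j\mathbf 1_u)$, where $\mathbf 1_u$ is a unit vector. This definition refers to no particular equation, and $z_u=\partial_uF(0)$. If $\mathbf N_e$ counts the terms of $e$, the right side of (1) is $\sum_j\gamma_jF(j\mathbf N_e)$. By the chain rule, this equals $e(z)$.

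Finally, let $u$ and $v$ be consecutive unknowns. If no endpoint of a rule contains a symbol from their two groups, then replacing $u$ by $v$ changes no comparison, and $z_u=z_v$. The endpoints contain at most $2dLK$ symbols. □

### 4.2 Trimmed Risk

For the trimmed risk, we need systems for which a tiny fraction of violated equations is hard to distinguish from a much larger fraction. We follow the route that Khot and Ponnuswami [16] took over $\mathbb F_2$, using two published results.

The first is the hardness of minimizing the number of violated linear equations [3], in the form given by parallel repetition [24,1]. A Boolean formula can be turned in time $\mathrm{poly}(N)$, for a quasi-polynomial $N$, into an integer $a\ge1$ and at most $N$ equations in at most $N$ unknowns. All coefficients and right sides lie in $\{0,\pm1\}$. If the formula is satisfiable, some assignment violates at most $a$ equations. Otherwise every assignment violates at least $\Gamma a$, where $\Gamma=2^{(\log N)^{0.9}}$ and $\Gamma a\le N$.

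The second is the tensor test of Ben-Sasson and Sudan [4, Theorem 2.6]. Let $C$ be a linear code over a finite field, with length $q$ and distance $\Delta$. Let $j\ge3$ and $((\Delta-1)/q)^j\ge7/8$. If a table on $[q]^j$ has relative distance $\xi$ from $C^{\otimes j}$, then its restriction to a random axis-parallel hyperplane has expected relative distance at least $2^{-16}\xi$ from $C^{\otimes(j-1)}$.

**Lemma 8.** *A formula can be turned into a system in time $2^{O(\ell^2)}$, where $\ell$ is unbounded and polylogarithmic in the size of the formula, such that the following holds. If the formula is satisfiable, some vector violates at most a $2^{-\ell^{3/2}}$ fraction of the equations. Otherwise every vector violates at least a $2^{-O(\ell)}$ fraction.*

*Proof.* Start from the equations above. Put $\ell=\lceil\sqrt{\log N}\rceil$, $D=2^\ell$ and $q=10\ell D$. Index the unknowns as $x(h)$ with $h\in[D]^\ell$.

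*A random sum.* Choose a power of two $M\in[\Gamma a,4N]$ uniformly. Select equations pairwise independently with probability $1/M$, from a sample space of size $\mathrm{poly}(N)$, and add them. This gives an equation

$$\sum_hc(h)x(h)=b.\tag{3}$$

An assignment with at most $a$ violations violates (3) with probability at most $1/\Gamma$. Suppose instead that it has $t\ge\Gamma a$ violations. With probability $\Omega(\ell^{-2})$, we have $M\in[2t,4t)$. In that case, exactly one violated equation is selected with probability at least $t/M-(t/M)^2\ge1/8$, and then (3) is violated.

*A local test.* Let a hat denote the polynomial extension with individual degrees below $D$. Introduce unknowns $X(g)$ for $g\in[q]^\ell$, intended to equal $\hat x(g)$. For each sampled equation (3), each $j\le\ell$ and each prefix $g_{<j}$, introduce as unknowns the coefficients of a polynomial $P_{g_{<j}}$ of degree below $2D$. Its intended value is $\sum_{h\in[D]^{\ell-j}}(\hat c\hat x)(g_{<j},\cdot,h)$.

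The test samples (3), a point $g\in[q]^\ell$ and an axis-parallel plane. It checks that $X$ has individual degrees below $D$ on the plane. With $v_0=b$ and $v_j=P_{g_{<j}}(g_j)$, it also checks the sum-check equations [19]

$$\sum_{h\in[D]}P_{g_{<j}}(h)=v_{j-1}\quad(1\le j\le\ell),\qquad v_\ell=\hat c(g)X(g).$$

If the formula is satisfiable, the intended values fail with probability at most $1/\Gamma$, which is below $2^{-\ell^{3/2}}$ for large $N$.

Suppose that the formula is unsatisfiable. All checks are rational linear equations, so it suffices to consider rational values of the unknowns.

First suppose that $X$ agrees with no $\hat x$ on half of the grid. The same holds modulo a sufficiently large prime. Apply the tensor test $\ell-2$ times to the Reed–Solomon code, which is allowed because $(1-D/q)^\ell\ge0.9$. The plane check then fails with probability at least $2^{-16\ell}$.

Otherwise $X$ agrees with some $\hat x$ on half of the grid. With probability $\Omega(\ell^{-2})$, this $x$ violates (3), so $v_0$ is not the intended value. If $v_{j-1}$ is wrong and check $j$ passes, then $P_{g_{<j}}$ is not the intended polynomial, so $v_j$ is wrong except with probability $2D/q$. Given that (3) is violated, some check thus fails with probability at least $1/2-2\ell D/q=0.3$.

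*Three terms.* The test has $2^{O(\ell^2)}$ equally likely outcomes. Each consists of integer equations of total bit length $2^{O(\ell)}$. Rewrite each outcome as $2^{O(\ell)}$ three-term equations with its own auxiliary unknowns, and pad all outcomes to the same length with $0=0$. The fraction of violated equations does not increase in the satisfiable case, and it shrinks by a factor of at most $2^{O(\ell)}$ in the other. □

With Lemmas 7 and 8, we can show that the exponent in Theorem 1 is optimal.

**Theorem 3.** *Fix $d\ge2$, $\delta>0$ and $C\ge1$, and put $\eta=(\varepsilon/\log n)^C/C$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm, given $k$, $\varepsilon$ and a dataset with $R^*_{k,\eta}=0$, always returns an ensemble $f$ of at most $Ck^{\theta-\delta}(\log n/\varepsilon)^C$ rules with $R_\varepsilon(f)=0$.*

*Proof.* Choose $L$ so large that

$$\Lambda>(\theta-\delta/2)(L+2).\tag{4}$$

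Take the system of Lemma 8, an integer $m=2^{\Theta(\ell^2)}$ with $m\ge|\mathcal E|$, and $k=m^{L+2}$. Give each point $\mathbf x(\rho,e,\omega)$ of Lemma 7 the target $j_\omega b_e$. Then $\log n=O(\ell^2)$.

If the formula is satisfiable, Lemma 7(a) gives at most $k$ rules that fit all but a $2^{-\ell^{3/2}}$ fraction of the points exactly.

Otherwise, let $f$ have at most $k^{\theta-\delta/2}$ rules. By (4) and Lemma 7(b), at least half of the copies admit a vector $z$ satisfying (1). If $f$ fits all points of $e$ in such a copy, then $e(z)=b_e\sum_\omega w_\omega j_\omega=b_e$. By Lemma 8, $f$ therefore misses more than an $\varepsilon$ fraction of all points, for some $\varepsilon=2^{-O(\ell)}$.

For this $\varepsilon$, we have $C(\log n/\varepsilon)^C=2^{O(\ell)}$. For large $\ell$, this is less than both $2^{\ell^{3/2}}$ and $k^{\delta/2}$. Running the algorithm and checking its output would thus decide satisfiability in quasi-polynomial time. □

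Note that the benchmark has trimmed risk zero. The theorem therefore remains true if the factor $1+\varepsilon$ of Theorem 1 is replaced by any finite factor.

### 4.3 Untrimmed Risk

We now prove the same exponent without outliers. The hardness must then come from sparsity: we need systems whose intended solution touches few equations, while every false solution has far more nonzero entries. The unknowns will be signed measures on short linear sketches of a Boolean assignment.

For a large integer $\ell$, put

$$\kappa=\ell^3,\qquad K_0=2^\kappa,\qquad q=4^\ell,\qquad t=2\ell\kappa,\qquad\nu=2\kappa^2/q.$$

We use the lossless expanders of Guruswami, Umans and Vadhan [12, Theorem 3.3], with powering parameter $2$. Fix an irreducible polynomial $E$ of degree $2\kappa$ over $\mathbb F_q$. For $h\in\mathbb F_q$, let $A_h$ send a polynomial $g$ of degree below $2\kappa$ to $((g^{2^i}\bmod E)(h))_{0\le i<\kappa}$. This is an $\mathbb F_2$-linear map $\mathbb F_2^{2t}\to\mathbb F_2^t$. Their theorem gives

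$$\mathbb E_h|A_hZ|\ge(1-\nu)|Z|\qquad\text{for every set $Z$ with }|Z|\le K_0.\tag{5}$$

For a signed measure $\mu$ on a finite set, define $\Phi(\mu)=\sum_\sigma|\mu(\sigma)|^{1/2}$. This functional is subadditive, and it does not increase when $\mu$ is pushed forward along a map.

**Lemma 9.** *If $\mu$ is supported on at most $K_0$ binary matrices of size $2t\times w$, then $\mathbb E_h\Phi(A_h\mu)\ge(1-2w\nu)\Phi(\mu)$.*

*Proof.* First consider at most $K_0$ vectors listed by decreasing nonnegative weight. Call a vector shadowed if it has the same image as an earlier one. By (5), the first $i$ vectors contain at most $\nu i$ shadowed ones in expectation. By summation by parts, the expected shadowed weight is at most a $\nu$ fraction of the total.

Give each matrix $\sigma$ the weight $|\mu(\sigma)|^{1/2}$. For each $j\le w$ and each value of the first $j-1$ columns, apply the observation to the $j$-th columns that occur, with their total weights. Call a matrix shadowed if one of its columns is. The restriction $\mu'$ of $\mu$ to the shadowed matrices satisfies $\mathbb E\Phi(\mu')\le w\nu\Phi(\mu)$.

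Two unshadowed matrices have distinct images, as the first column in which they differ shows. By subadditivity, $\Phi(A_h\mu)\ge\Phi(\mu)-2\Phi(\mu')$. □

We reduce from positive one-in-three satisfiability, which is NP-complete [26]. An instance asks for bits $x_a$, indexed by $a\in\{0,1\}^\ell$, such that each of a list of triples, the clauses, has sum exactly $1$.

**Lemma 10.** *Such an instance can be turned in time $2^{\mathrm{poly}(\ell)}$ into a homogeneous system with a distinguished unknown $u_0$, and an integer $\Gamma=2^{\mathrm{poly}(\ell)}$, such that:*

1. *if the instance is satisfiable, there is a solution with $z_{u_0}=1$ whose nonzero entries occur in $2^{O(\ell^2)}$ equations;*
2. *otherwise, every $z$ with at most $K_0$ nonzero entries satisfies $|z_{u_0}|\le\Gamma\max_e|e(z)|$.*

*Proof. Sketches.* Split $A_h=[A_h^0\ A_h^1]$ into square blocks, and fix a nonzero $v\in\mathbb F_2^t$. For $\mathbf h\in\mathbb F_q^j$ with $0\le j\le\ell$, let $T_{\mathbf h}$ be the space of functions $\{0,1\}^j\to\mathbb F_2$ spanned by the coordinates of

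$$a\mapsto A_{h_j}^{a_j}\cdots A_{h_1}^{a_1}v.$$

For $\mathbf h\in\mathbb F_q^\ell$, let $W=W_{\mathbf h,a}$ be spanned by $T_{\mathbf h}$ and the indicator $\chi_a$ of $a$. Let $W^j$ be spanned by the functions obtained from $W$ by fixing the first $j$ bits. These are combinations of one indicator and the $t^2$ entries of a matrix product, so $\dim W^j\le w:=t^2+1$. Also $W^0=W$ and $W^\ell=\mathbb F_2$.

Let $I$ be the space of all functions of one bit. For $j<\ell$, $\mathbf g\in\mathbb F_q^j$ and $g'\in\mathbb F_q$, we have

$$T_{\mathbf g}\otimes W^j\ \subseteq\ T_{\mathbf g}\otimes I\otimes W^{j+1}\ \supseteq\ T_{(\mathbf g,g')}\otimes W^{j+1}.\tag{6}$$

Let $\mathcal F$ consist of the zero space and all spaces that appear in (6), over all $\mathbf h$ and $a$. It has $2^{O(\ell^2)}$ members, each of dimension $\mathrm{poly}(\ell)$.

A *label* of a space is a linear functional on it. A label of the middle space in (6) is recorded by a matrix with $2t$ rows and at most $w$ columns, namely its values on the spanning functions of $T_{\mathbf g}\otimes I$ times a basis of $W^{j+1}$. Restricting the label to the right-hand space multiplies this matrix by $A_{g'}$.

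*Equations.* Introduce an unknown $\mu_U(\sigma)$ for each $U\in\mathcal F$ and each label $\sigma$ of $U$. The single unknown of the zero space is $u_0$. Whenever $U\subset V$, require that $\mu_U$ is the push-forward of $\mu_V$ under restriction.

For a label $\sigma$ of $T_{\mathbf h}$ and $i\in\{0,1\}$, let $\mu^i_{\mathbf h,a}(\sigma)$ be the unknown of the label of $W_{\mathbf h,a}$ that extends $\sigma$ and sends $\chi_a$ to $i$. It is $0$ if there is no such label. For every clause, $\mathbf h\in\mathbb F_q^\ell$ and $\sigma$, require

$$\sum_{a\text{ in the clause}}\mu^1_{\mathbf h,a}(\sigma)=\mu_{T_{\mathbf h}}(\sigma).\tag{7}$$

Each unknown occurs $2^{O(\ell^2)}$ times. Rewrite each equation in three-term form by a balanced binary tree of partial sums. These trees have depth $\mathrm{poly}(\ell)$.

*Satisfiable case.* A satisfying assignment $x$ gives every space the label $\psi\mapsto\sum_a\psi(a)x_a$. The point masses at these labels solve the system. Each occurrence of a nonzero unknown affects only one path of a tree, which proves the first claim.

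*Unsatisfiable case.* The error of an original equation is at most $2^{\mathrm{poly}(\ell)}$ times the largest three-term error. By homogeneity, it suffices to derive a satisfying assignment from the following assumptions: $z_{u_0}=1$, every $\mu_U$ has at most $K_0$ atoms, and every original equation holds within $K_0^{-4}$.

Write $\Phi(U)=\Phi(\mu_U)$ and $\xi=2/K_0$. For $U\subset V$, the measure $\mu_U$ and the push-forward of $\mu_V$ differ at no more than $2K_0$ labels. Their values of $\Phi$ thus differ by at most $\xi$. In particular, $\bar\Phi:=\mathbb E_{\mathbf h}\Phi(T_{\mathbf h})\ge1-\xi$, where $\mathbf h$ is uniform in $\mathbb F_q^\ell$.

Fix $W=W_{\mathbf h,a}$, and put $\varphi_j=\mathbb E_{\mathbf g}\Phi(T_{\mathbf g}\otimes W^j)$. The middle space in (6) does not depend on $g'$, so Lemma 9 gives

$$\varphi_{j+1}\ge(1-2w\nu)\varphi_j-2\xi.$$

Now $\varphi_0=\Phi(W)$ and $\varphi_\ell=\bar\Phi$, while $\ell w\nu$ and $\ell\xi$ are $o(2^{-\ell})$. Hence, uniformly in $\mathbf h$ and $a$,

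$$\Phi(W_{\mathbf h,a})\le(1+o(2^{-\ell}))\bar\Phi.\tag{8}$$

Abbreviate $\mu^i=\mu^i_{\mathbf h,a}(\sigma)$, and define

$$D_{\mathbf h,a}(\sigma)=|\mu^0|^{1/2}+|\mu^1|^{1/2}-|\mu^0+\mu^1|^{1/2}\ \ge\ \tfrac12\min_i|\mu^i|^{1/2}.$$

The inequality follows from $\sqrt{x+y}-\sqrt x\le\sqrt y/2$ for $0\le y\le x$. The sum of $D_{\mathbf h,a}$ over all labels is at most $\Phi(W_{\mathbf h,a})-\Phi(T_{\mathbf h})+\xi$. By (8),

$$\mathbb E_{\mathbf h}\sum_\sigma\sum_aD_{\mathbf h,a}(\sigma)=o(\bar\Phi).$$

Atoms of absolute value below $(4K_0)^{-2}$ contribute at most $1/4\le\bar\Phi/2$ to $\bar\Phi$. So there are $\mathbf h$ and $\sigma$ for which $\mu:=\mu_{T_{\mathbf h}}(\sigma)$ satisfies

$$|\mu|\ge(4K_0)^{-2}\qquad\text{and}\qquad\sum_aD_{\mathbf h,a}(\sigma)=o(|\mu|^{1/2}).$$

For every $a$, one of $\mu^0,\mu^1$ is then $o(|\mu|)$, and their sum is $(1+o(1))\mu$. Thus $\mu^1_{\mathbf h,a}(\sigma)/\mu$ is within $o(1)$ of a bit $x_a$. Dividing (7) by $\mu$ shows that these bits satisfy every clause. □

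**Theorem 4.** *Fix $d\ge2$ and $0<\delta<1/2$. There is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, neither of the following distinctions can be made in polynomial time, given a dataset and $k$:*

*(a) between datasets that $k$ rules interpolate and datasets that no $k^{\theta-\delta}$ rules interpolate;*

*(b) between datasets with $G_k^*\ge cR(0)$ and datasets with $G_K^*\le Kk^{-\theta+\delta}R(0)$ for every $K$.*

*This holds even for large $k$, with $R(0)>0$ and $\log n=k^{o(1)}$.*

*Proof.* Take the system of Lemma 10. For each unknown $u$, add a twin $u'$ with the equation $z_{u'}=0$, and place it directly after $u$ in the order. Add also the equation $e_0$ stating $z_{u_0}=1$.

Choose $L$ as in (4). Choose $m=2^{\Theta(\ell^2)}$ larger than the number of equations touched in the satisfiable case, and put $k=m^{L+2}$. Apply Lemma 7. If the instance is satisfiable, $k$ rules take the values $j_\omega b_e$.

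Suppose that it is unsatisfiable, and let $f$ have $K\le k^\theta$ rules. Consider a copy that admits a vector $z$ as in Lemma 7(b). Let $M$ be the largest value of $|f|$ on the points of the homogeneous equations in this copy. By (1), $|e(z)|=O(M)$ for all these equations.

The vector $(z_u-z_{u'})_u$ therefore has errors $O(M)$ in the system of Lemma 10. It has $O(K)\le2^{O(\ell^2)}\le K_0$ nonzero entries. Lemma 10 now gives

$$\Big|\sum_\omega w_\omega f(\mathbf x(\rho,e_0,\omega))\Big|=|z_{u_0}|=O(\Gamma M).\tag{9}$$

For (a), use the targets $j_\omega b_e$. If $K\le k^{\theta-\delta}$, such a copy exists by (4). An interpolating $f$ would have $M=0$ and $z_{u_0}=1$ in it, contradicting (9).

For (b), give $\mathbf x(\rho,e_0,\omega)$ the target $w_\omega$. Give every other point the target $0$, and repeat it $\Gamma^2m^{dL}$ times. The initial sum of squares of each copy is the constant $Y=\sum_\omega w_\omega^2>0$.

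In the satisfiable case, divide the ensemble above by $J=\sum_\omega j_\omega^2$. Since $\sum_\omega w_\omega j_\omega=1$, this reduces the sum of squares of each copy by $1/J$. So $c=1/(JY)$ suffices.

In the unsatisfiable case, the reduction in a copy satisfying (9) is at most

$$2|z_{u_0}|-\Gamma^2m^{dL}M^2=O(m^{-dL}).$$

The other copies form an $O(Km^{-\Lambda})$ fraction and gain at most $Y$ each. By (4), $G(f)\le O(Km^{-\Lambda})R(0)\le Kk^{-\theta+\delta}R(0)$. For $K>k^\theta$, this bound is trivial.

Both datasets are built in time $2^{\mathrm{poly}(\ell)}$, and $k=2^{\Theta(\ell^2)}$. □

Applying (b) with $\delta/2$ and $K=k$ shows that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm always returns $k$ rules with $G(f)\ge k^{1-\theta+\delta}G_k^*$. For $d=2$, part (a) shows that the exponent in Theorem 2 is optimal, even if arbitrary polylogarithmic factors in $n$ are allowed. The constant-factor approximation for complete grids [15] thus has no analogue for scattered points.

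## 5 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, we have determined the exponent of the number of rules that a polynomial-time algorithm needs in order to compete with the best $k$ rules under trimmed squared loss. It is $\theta$, about $3d/4$, in every fixed dimension $d\ge2$. The same exponent is sharp for exact interpolation in the plane. In these settings, a factor of about $k^{d/4}$ in the worst case of boosting is due to greedy selection, and the remaining factor $k^{\theta-1}$ is due to computation. In particular, no mixed integer formulation solved within a polynomial time budget can remove it in the worst case.

Several questions remain open. For the untrimmed risk on noisy data, and for interpolation with $d\ge3$, we only place the exponent between $\theta$ and $d$. Our hard instances are highly structured and say little about typical data. Finally, Algorithm 1 is not practical as stated. It would be useful to know whether fitting two crossing partitions jointly also improves on boosting in experiments.
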